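# The exact approximation threshold of the trust region subproblem in nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The subproblem of the multiobjective trust region method of Carrizo, Lotito and Maciel (Math Program 159:339–369, 2016) is studied, with the number of objectives as part of the input. Its approximability in polynomial time is determined exactly, assuming P ≠ NP. Let $\Delta$ be the radius, $L$ a bound on the norms of the Hessians and $\omega>0$ the Pareto criticality measure, and fix a rational value of $\kappa=L\Delta/\omega$. The subproblem can be solved to any accuracy in polynomial time if $\kappa\le 1/2$, and it is NP-hard if $\kappa>1/2$. A convex relaxation followed by a two-dimensional search attains, up to an arbitrarily small error, an explicit factor $R(\kappa)$, equal to $\sqrt2\,\kappa$ for $\kappa\ge1$. For any smaller factor, it is NP-hard to distinguish instances whose unique solution is the Cauchy step from instances where its decrease can be improved by that factor. Without the linear descent constraints of the method, the threshold is $\kappa^2+1/2$ for $\kappa\ge1$. The results extend to the case where a smaller bound on the negative curvature is known.

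**Keywords** Multiobjective optimization · Trust region subproblem · Cauchy decrease · Hardness of approximation

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60 · 68Q17

## 1 Introduction

Consider the unconstrained multiobjective problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m,$$

with twice continuously differentiable objectives. A point is *Pareto optimal* when no objective can be improved without worsening another. It is *critical* when no direction has negative slope for all the objectives at once. The usual measure of criticality is the distance $\omega$ from the origin to the convex hull of the gradients.

Critical points can be sought without choosing weights in advance. Fliege and Svaiter [11] do this with linear models, and Fliege, Graña Drummond and Svaiter [10] with convex quadratic models. Carrizo, Lotito and Maciel [7] extend the second approach to nonconvex objectives. Write $g_j=\nabla f_j(x)$, $H_j=\nabla^2f_j(x)$ and $q_j(s)=g_j^Ts+\frac12s^TH_js$. Their step solves

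$$\min_{t,s}\ t\quad\text{s.t.}\quad q_j(s)\le t,\quad g_j^Ts\le t\quad(j=1,\dots,m),\qquad\|s\|\le\Delta. \tag{P}$$

The linear constraints make the step a descent direction, and they have since been adopted in set optimization [12]. We denote by (P₀) the problem without them.

The analysis in [7] uses a global solution of (P) at every iteration, whereas the experiments use a local solver. The classical subproblem with one objective can be solved globally at moderate cost [8]. We ask what fraction of the optimal decrease can be secured in polynomial time when there are many objectives.

Earlier work gives partial answers. A Cauchy step yields the sufficient decrease used in several convergence theories [3, 20]. If $\|H_j\|\le L$ and $\kappa=L\Delta/\omega\ge1$, its standard estimate gives an approximation factor $2\kappa$ for (P). For fixed $m$, the algorithm of Bienstock [4] reaches any accuracy in polynomial time. The closest work known to us is that of Wang and Xia [21] on maximin dispersion over a ball, a minimax problem with concave spherical quadratics. They prove NP-hardness and give an approximation algorithm, without a matching lower bound. The gradients in their hard instances come in opposite pairs, so that $\omega=0$, and in that case (P) is solved by $s=0$.

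We show that, unless P = NP, the infimum of the factors attainable in polynomial time is the one in Table 1. In particular, the linear constraints of [7] reduce the growth of the threshold from quadratic to linear in the radius. The lower bounds hold for each fixed rational $\kappa$, with no restriction on $n$, $m$ or the ratios $\|g_j\|/\omega$.

**Table 1** Approximation thresholds when $\|H_j\|\le L$ and $\kappa=L\Delta/\omega$

| Range | Problem (P) | Problem (P₀) |
|---|---|---|
| $0<\kappa\le 1/2$ | $1$ | $1$ |
| $1/2\le\kappa\le1/\sqrt2$ | $\dfrac{1+2\kappa^2}{2\kappa(2-\kappa)}$ | $\dfrac{1+2\kappa^2}{2\kappa(2-\kappa)}$ |
| $1/\sqrt2\le\kappa\le1$ | $\dfrac{\sqrt2}{2-\kappa}$ | $\dfrac{1+2\kappa^2}{2\kappa(2-\kappa)}$ |
| $\kappa\ge1$ | $\sqrt2\,\kappa$ | $\kappa^2+\frac12$ |

Several ingredients come from elsewhere. The convex relaxation is the usual eigenvalue shift [14, 21], and searching a plane that contains the gradient direction goes back to Byrd, Schnabel and Shultz [6]. Tractability on small balls is in the spirit of Polyak's convexity principle [16], which requires linearly independent gradients. The source of hardness is norm maximization over polytopes, which Brieden [5] proved to have no constant-factor approximation unless P = NP. Our contribution is the exact gap of the relaxation, together with a reduction that turns every gap instance into an NP-hardness result. Raghavendra [17] established a correspondence of this type for constraint satisfaction problems, by different means and starting from Unique Games.

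Section 2 introduces the relaxation and Section 3 the algorithm. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 shows that the algorithm remains optimal for (P) when a lower bound on the optimal decrease is promised. Section 7 contains the conclusions.

## 2 The subproblem and its convex relaxation

Fix $\omega,\Delta>0$ and $0<\mu\le L$. Let $\mathcal C=\mathcal C(\omega,\Delta,L,\mu)$ be the class of instances $(g_j,H_j)_{j=1}^m$, with radius $\Delta$ and arbitrary $n$ and $m$, that satisfy the following assumptions.

**(A1)** The matrices $H_j$ are symmetric and $-\mu I\preceq H_j\preceq LI$.

**(A2)** The element $g^*$ of least norm in $\operatorname{conv}\{g_1,\dots,g_m\}$ has norm $\omega$.

Thus $\|H_j\|\le L$, and Table 1 corresponds to $\mu=L$. Define

$$Q(s)=\min_j\{-q_j(s)\},\qquad \ell(s)=\min_j\{-g_j^Ts\},\qquad p(s)=\min\{Q(s),\ell(s)\}.$$

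We call $p(s)$ the *decrease* of the step $s$. The optimal value of (P), denoted $\theta(x)$ in [7], is $-W$, where

$$W=\max_{\|s\|\le\Delta}p(s).$$

A feasible step *attains the factor* $\rho\ge1$ if $p(s)\ge W/\rho$. For (P₀) we use the same notation with $\ell\equiv+\infty$.

Let $d=-g^*/\omega$. The *Cauchy step* maximizes $p$ on $\{td:0\le t\le\Delta\}$. Put

$$c(t)=\omega t-\tfrac L2t^2,\qquad t_C=\min\{\Delta,\omega/L\},\qquad C=c(t_C)>0.$$

The following facts are standard.

**Lemma 1** *For every instance in $\mathcal C$:*

*(a) $g_j^Td\le-\omega$ for all $j$.*

*(b) $p(td)\ge c(t)$ for $t\ge0$. In particular, $W\ge C$.*

*(c) In problem (P), $\ell(s)\le\omega d^Ts\le\omega\|s\|$ for all $s$.*

*Proof* The optimality condition for $g^*$ is $g_j^Tg^*\ge\omega^2$ for all $j$, which is (a). Item (b) follows from (a) and (A1). Since $g^*$ is a convex combination of the gradients, $\ell(s)\le-(g^*)^Ts$, which gives (c). □

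For the relaxation, set

$$E(r)=\tfrac\mu2(\Delta^2-r^2),\qquad \psi(s)=\min\{Q(s)+E(\|s\|),\ \ell(s)\},\qquad U=\max_{\|s\|\le\Delta}\psi(s).$$

By (A1), the function $s\mapsto Q(s)+E(\|s\|)$ is concave, and hence so is $\psi$. On the trust region $\psi\ge p$, so $U\ge W$.

Let $h(y)=c(y)+E(y)$, and define

$$D=\max_{0\le y\le\Delta}\min\{h(y),\omega y\},\qquad D_0=\max_{0\le y\le\Delta}h(y),\qquad R=\frac DC,\qquad R_0=\frac{D_0}C. \tag{1}$$

Taking $y=t_C$ shows that $C\le D\le D_0$. The next example will turn out to be the worst instance for the relaxation.

**Example 1** Take $n=m=1$, $g_1=-\omega$ and $H_1=L$. Then $p=c$, so the Cauchy step $t_C$ is the unique solution and $W=C$. Since $\psi(-y)\le\psi(y)$ for $y\ge0$, the relaxation has value $U=D$ for (P) and $U=D_0$ for (P₀).

**Lemma 2** *Let $y_1=\Delta\sqrt{\mu/(L+\mu)}$.*

*(a) If $(L+\mu)\Delta\le\omega$, then $D=D_0=C$.*

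*(b) If $(L+\mu)\Delta>\omega$, then $D>C$, and*

$$D_0=\frac{\omega^2}{2(L+\mu)}+\frac{\mu\Delta^2}2,\qquad D=\begin{cases}D_0&\text{if }\Delta\sqrt{\mu(L+\mu)}\le\omega,\\ \omega y_1&\text{otherwise.}\end{cases}$$

*Proof* The function $h$ is a concave quadratic with vertex $y_0=\omega/(L+\mu)$. In case (a) it increases on $[0,\Delta]$ and $t_C=\Delta$, so $D_0=h(\Delta)=C$.

In case (b), $D_0=h(y_0)$. For $y\ge0$, the inequality $h(y)\le\omega y$ holds exactly when $y\ge y_1$. Hence $D=D_0$ if $y_0\ge y_1$, that is, if $\Delta\sqrt{\mu(L+\mu)}\le\omega$. Otherwise $\min\{h(y),\omega y\}$ increases up to $y_1$ and decreases afterwards, so $D=\omega y_1$.

It remains to see that $D>C$. We have $\omega t_C>C$. If $t_C<\Delta$, then also $h(t_C)>C$. If $t_C=\Delta$, then $h(\Delta)=C$ and $h'(\Delta)<0$, so both $h(y)$ and $\omega y$ exceed $C$ for $y$ slightly below $\Delta$. □

Substituting $\mu=L$ gives the entries of Table 1 as the values of $R$ and $R_0$.

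## 3 The two-dimensional algorithm

Running times refer to the Turing model. The input consists of rational $g_j$, $H_j$, $\Delta$, $L$ and $\mu$. The algorithm applies to both (P) and (P₀).

**Algorithm 1** Given an instance and a rational tolerance $\varepsilon\in(0,1)$:

1. Compute $g^*$.
2. Compute $\bar s$ with $\|\bar s\|\le\Delta$ and $\psi(\bar s)\ge U-\varepsilon$.
3. Set $S=\operatorname{span}\{g^*,\bar s\}$.
4. Return a point of $\{s\in S:\|s\|\le\Delta\}$ that maximizes $p$ on this set up to an error $\varepsilon$.

**Proposition 1** *Algorithm 1 can be carried out with rational vectors in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof* Step 1 is a convex quadratic program, which can be solved exactly in polynomial time [15].

On the ball of radius $2\Delta$, both $p$ and $\psi$ are Lipschitz with constant $\max_j\|g_j\|+4L\Delta$. A point slightly outside the trust region can therefore be scaled into it with a controlled loss. Values and supergradients of the concave function $\psi$ are computable exactly at rational points, so the ellipsoid method [13] performs step 2.

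For step 4, choose a rational orthogonal basis of $S$. In these coordinates, the conditions $p(s)\ge t$, $\|s\|^2\le\Delta^2$ and membership in a given rectangle form a system of $O(m)$ inequalities of degree at most two in at most two variables. Solvability of such a system is decidable in polynomial time [19]. Bisection on $t$, followed by bisection of the rectangle, gives a rational point as close as required to a feasible point that is optimal within $\varepsilon/2$. Scaling it into the ball completes the step. □

## 4 Approximation analysis

We consider two ways of modifying a point produced by the relaxation. A short step is continued along $d$, and a long step is contracted towards the origin. The linear constraints are what make the second operation effective.

**Lemma 3** *Let $r=\|\bar s\|\le\Delta$ and $u\le\psi(\bar s)$.*

*(a) In both problems, with $y=\min\{r,t_C\}$, the step $s'=\bar s+(t_C-y)d$ is feasible and*

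$$p(s')\ge\min\{u,\ u+C-h(y)\}.$$

*(b) In problem (P), $p(\tau\bar s)\ge\tau u-\tau^2E(r)$ for every $\tau\in[0,1]$.*

*Proof* The hypothesis gives $Q(\bar s)\ge u-E(r)$ and $\ell(\bar s)\ge u$.

(a) By Lemma 1(a), $\ell(s')\ge\ell(\bar s)\ge u$. If $r>t_C$, then $s'=\bar s$ and

$$Q(s')\ge u-E(t_C)=u+C-h(t_C).$$

If $r\le t_C$, put $t=t_C-r$. Then $\|s'\|\le t_C\le\Delta$. Since $\|H_j\|\le L$,

$$\begin{aligned}q_j(s')-q_j(\bar s)&=t\,g_j^Td+t\,d^TH_j\bar s+\tfrac12t^2d^TH_jd\\&\le-\omega t+Lrt+\tfrac L2t^2\\&=c(r)-C.\end{aligned}$$

Hence $Q(s')\ge u-E(r)-c(r)+C=u+C-h(r)$.

(b) For every $j$,

$$-q_j(\tau\bar s)=\tau^2\bigl(-q_j(\bar s)\bigr)+(\tau-\tau^2)\bigl(-g_j^T\bar s\bigr)\ge\tau u-\tau^2E(r).$$

Moreover, $\ell(\tau\bar s)\ge\tau u$ and $E(r)\ge0$. □

**Theorem 1** *Consider (P) for an instance in $\mathcal C$. For every $\bar s$ in the trust region there is a feasible $s\in\operatorname{span}\{d,\bar s\}$ with*

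$$p(s)\ge\psi(\bar s)/R.$$

*Consequently $W\le U\le RW$, and Algorithm 1 returns a step with decrease at least $W/R-2\varepsilon$. The same statements hold for (P₀) with $R_0$ in place of $R$.*

*Proof* Put $u=\psi(\bar s)$, $r=\|\bar s\|$ and $y=\min\{r,t_C\}$. If $u\le D$, then $p(t_Cd)\ge C\ge u/R$. Assume from now on that $u>D$.

Suppose first that $h(y)\le D$. Since $C\le D$, Lemma 3(a) gives $p(s')\ge u+C-D$. This is enough, because

$$u+C-D-\frac CDu=(u-D)\Bigl(1-\frac CD\Bigr)\ge0.$$

For (P₀), the argument so far applies with $D_0$ in place of $D$. The inequality $h(y)\le D_0$ always holds, so no further case arises.

In (P), there remains the case $h(y)>D$. Then (1) forces $\omega y\le D$, while Lemma 1(c) gives $\omega r\ge u>D$. Thus $y\ne r$, and with $y^*=D/\omega$ we have

$$y=t_C\le y^*<r\le\Delta.$$

Every $y'\in(y^*,\Delta]$ satisfies $\omega y'>D$, and hence $h(y')\le D$ by (1). Letting $y'$ decrease to $y^*$ yields $h(y^*)\le\omega y^*$. Therefore

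$$E(r)\le E(y^*)\le\tfrac L2(y^*)^2.$$

Apply Lemma 3(b) with $\tau=t_C/y^*\le1$. As $u/D>1$,

$$p(\tau\bar s)\ge\frac uD\,\omega t_C-\frac L2t_C^2\ge\frac uD\,c(t_C)=\frac uR.$$

This proves the first assertion. Applied to a maximizer of $\psi$, it gives $U\le RW$. Applied to the point of step 2, it shows that the output has decrease at least $(U-\varepsilon)/R-\varepsilon\ge W/R-2\varepsilon$. □

**Corollary 1** *For rational $\eta\in(0,1)$, a feasible step for (P) with $p(s)\ge(1-\eta)W/R$ can be computed in time polynomial in the input length and $\log(1/\eta)$. The same holds for (P₀) with $R_0$. If $(L+\mu)\Delta\le\omega$, the relaxation is exact and both problems can be solved to any accuracy in polynomial time.*

*Proof* Since $W\ge C$, it suffices to take $2\varepsilon\le\eta C/R$, or $2\varepsilon\le\eta C/R_0$ for (P₀). The number $\omega^2$ is rational of polynomial length, so such an $\varepsilon$ can be chosen with polynomial length. The last assertion follows from Lemma 2(a). □

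**Remark 1** Keeping the radius in the first row of Table 1 has a cost. Suppose that $L$ bounds the Hessians on $\mathbb R^n$, so that the criticality measure $\omega(\cdot)$ is $L$-Lipschitz. The rule $\Delta_k\le\omega(x_k)/(2L)$ then gives $\omega(x_{k+1})\ge\omega(x_k)/2$. Hence $\|x_k-x^*\|\ge2^{-k}\omega(x_0)/L$ for every critical point $x^*$, which excludes superlinear convergence from a noncritical starting point.

## 5 Hardness analysis

From now on, $\omega,\Delta,L,\mu$ are fixed rational numbers.

A *label cover* instance consists of a bipartite multigraph with nonempty edge set $\mathcal E$, a finite alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $A$ of the vertices satisfies the edge $e=(v,w)$ if $\pi_e(A(v))=A(w)$. We use the following consequence of the PCP theorem [1] and the parallel repetition theorem [18].

**Proposition 2** *For every $\sigma\in(0,1)$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than $\sigma|\mathcal E|$ edges.*

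The next lemma is a gap form of Brieden's theorem [5]. We include a proof in order to have exactly the form needed. It uses the conflict graph of [9] and the probabilistic reading of quadratic programs in [2].

**Lemma 4** *Fix rationals $0<\delta<K$. Given a finite set of rational vectors $a_i$, closed under change of sign, let $\varphi(z)=\max_ia_i^Tz$. It is NP-hard to distinguish the cases*

*(Y) $\varphi(z)\le\delta$ for some unit vector $z$;*

*(N) $\varphi(z)\ge K\|z\|$ for all $z$.*

*Proof* Apply Proposition 2 with $\sigma=(\delta/(2K))^2$. The coordinates of $z$ are indexed by the pairs $(e,a)\in\mathcal E\times\Sigma$. If $e=(v,w)$, we say that $(e,a)$ assigns the label $a$ to $v$ and the label $\pi_e(a)$ to $w$. Two pairs *conflict* if they assign different labels to a common vertex. Define the norm

$$N(z)=\max_T\sum_{i\in T}|z_i|,$$

where $T$ ranges over the sets of at most $|\Sigma|$ pairwise conflicting pairs, singletons included. Since $|\Sigma|$ is constant, $N$ is the maximum of polynomially many linear forms with coefficients in $\{0,\pm1\}$. This family of forms is closed under change of sign. Set

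$$\varphi=\delta kN,\qquad k=\bigl\lfloor\sqrt{|\mathcal E|}\bigr\rfloor\ge\tfrac12\sqrt{|\mathcal E|}.$$

Suppose that a labeling $A$ satisfies all edges. No two of the pairs $(e,A(v))$, with $e=(v,w)\in\mathcal E$, conflict. Their indicator vector $z$ has $N(z)=1$ and $\|z\|^2=|\mathcal E|$. Hence $\varphi(z/\|z\|)\le\delta$, which is (Y).

Suppose now that no labeling satisfies more than $\sigma|\mathcal E|$ edges, and let $N(z)=1$. Let $x_{v,b}$ be the largest $|z_i|$ among the pairs that assign $b$ to $v$, or zero if there is none. For fixed $v$, the maximizing pairs for different labels conflict, so $\sum_bx_{v,b}\le1$. We can therefore label the vertices independently at random, giving $b$ to $v$ with probability at least $x_{v,b}$. The edge $e=(v,w)$ is satisfied with probability at least

$$\sum_ax_{v,a}\,x_{w,\pi_e(a)}\ge\sum_az_{(e,a)}^2.$$

Summing over the edges gives $\|z\|^2\le\sigma|\mathcal E|$. By homogeneity, for all $z$,

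$$\varphi(z)\ge\frac{\delta k}{\sqrt{\sigma|\mathcal E|}}\,\|z\|\ge K\|z\|.\qquad\square$$

The relaxation credits a step with the amount $E(\|s\|)$, as if the unused part of the radius could be spent along a direction of curvature $-\mu$. The following construction makes it NP-hard to decide whether such a direction is usable.

**Theorem 2** *Consider either (P) or (P₀). Fix a rational instance $\mathcal I_0\in\mathcal C$ and $\eta>0$. There is a polynomial reduction from an NP-hard problem to rational instances $\mathcal I\in\mathcal C$ such that:*

*(a) for positive inputs, $W(\mathcal I)\ge U(\mathcal I_0)-\eta$;*

*(b) for negative inputs, $W(\mathcal I)=W(\mathcal I_0)$, and the solutions of $\mathcal I$ are those of $\mathcal I_0$ extended by zeros.*

*Proof* Use Lemma 4 with $K=\mu\Delta$ and a positive rational $\delta<\min\{K,\eta/\Delta\}$. The instance $\mathcal I$ has variables $(s,z)$. It has one objective for each pair $(j,i)$, with gradient and Hessian

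$$\begin{pmatrix}g_j\\a_i\end{pmatrix},\qquad\begin{pmatrix}H_j&0\\0&-\mu I\end{pmatrix}.$$

Assumption (A1) holds. The convex hull of the gradients is $\operatorname{conv}\{g_j\}\times\operatorname{conv}\{a_i\}$, and its second factor contains the origin. Its element of least norm is thus $(g^*,0)$, so (A2) holds as well.

With $Q$, $\ell$, $p$ and $\psi$ referring to $\mathcal I_0$, the decrease in $\mathcal I$ is

$$\hat p(s,z)=\min\bigl\{Q(s)+\tfrac\mu2\|z\|^2,\ \ell(s)\bigr\}-\varphi(z).$$

In case (Y), let $\bar s$ maximize $\psi$ on the trust region, and let $z_0$ be a unit vector with $\varphi(z_0)\le\delta$. For $z=\sqrt{\Delta^2-\|\bar s\|^2}\,z_0$, the step $(\bar s,z)$ is feasible and

$$\hat p(\bar s,z)=\psi(\bar s)-\varphi(z)\ge U(\mathcal I_0)-\delta\Delta.$$

This proves (a). In case (N), every feasible step satisfies

$$\hat p(s,z)\le p(s)+\tfrac\mu2\|z\|^2-\mu\Delta\|z\|\le p(s)-\tfrac12\mu\Delta\|z\|.$$

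Since $\hat p(s,0)=p(s)$, item (b) follows. □

**Theorem 3** *Assume $(L+\mu)\Delta>\omega$, so that $R>1$, and let $1\le\rho<R$. For problem (P) on $\mathcal C$, it is NP-hard to distinguish the cases*

*(i) the Cauchy step is the unique solution and $W=C$;*

*(ii) $W>\rho C$.*

*This holds even when all the objectives have the same diagonal Hessian. Unless P = NP, no polynomial algorithm attains the factor $\rho$ on $\mathcal C$, or even always computes a number in $[W/\rho,W]$. The same statements hold for (P₀) with $R_0$ in place of $R$.*

*Proof* Apply Theorem 2 to Example 1, with $0<\eta<D-\rho C$. All the Hessians equal $\operatorname{diag}(L,-\mu I)$, and the Cauchy step is $(t_C,0)$. Negative inputs give (i) and positive inputs give (ii).

A number in $[W/\rho,W]$ is at most $C$ in case (i) and exceeds $C$ in case (ii), so it separates them. The decrease of a step attaining the factor $\rho$ is such a number. For (P₀), replace $D$ by $D_0$. □

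Corollary 1 and Theorem 3 together establish Table 1.

**Remark 2** These instances arise from functions that satisfy the hypotheses imposed on $F$ in [7, Sect. 4]. Each model is a sum of univariate quadratics. Each summand can be modified outside $[-\Delta,\Delta]$ into a $C^2$ function that has second derivative in $[-\mu,L]$ and is constant near $+\infty$ and near $-\infty$. The resulting objectives are bounded, have bounded gradients, and satisfy (A1) everywhere. Starting from $x_0=0$ with radius $\Delta$, the hard instance is the first subproblem, and its models are exact on the whole trust region.

**Remark 3** The factor $R$ is optimal for (P) even if all objectives but one are linear. Take the model $-\omega y+\frac L2y^2-\frac\mu2\|z\|^2$ together with the linear models $-\omega y+a_i^Tz$. The decrease is

$$\min\bigl\{c(y)+\tfrac\mu2\|z\|^2,\ \omega y-\varphi(z)\bigr\}.$$

In case (Y), $W\ge D-\delta\Delta$ as before. In case (N), a positive decrease forces $\|z\|<\omega\Delta/K$, so $W\le C+\mu\omega^2\Delta^2/(2K^2)$. It suffices to take $\delta$ small and $K$ large.

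## 6 The case of a prescribed optimal decrease

The hard instances of Theorem 3 have $W\le D$, whereas in (P) the optimal decrease can be as large as $\omega\Delta$. We now determine what can be guaranteed when $W\ge u$ is promised. This section concerns (P) only.

For $u\le\omega\Delta$, define

$$\Gamma(u)=\inf\{W(\mathcal I):\mathcal I\in\mathcal C,\ U(\mathcal I)\ge u\},$$

where real data are allowed. The single model $q_1(t)=-\omega t$ shows that the set is nonempty. The function $\Gamma$ is nondecreasing and at least $C$. Two technical lemmas are needed.

**Lemma 5** *The function $\Gamma$ is continuous on $(-\infty,\omega\Delta)$.*

*Proof* Let $u<\omega\Delta$, and take an instance in $\mathcal C$ and a feasible $\bar s$ with $\psi(\bar s)\ge u$. For $0<t\le\mu/(L+\mu)$, put

$$\lambda=\frac{tL}{(1-t)\mu}\le\min\Bigl\{1,\frac{2tL}\mu\Bigr\}.$$

Replace each $(g_j,H_j)$ by $(1-\lambda)(g_j,H_j)+\lambda(g^*,-\mu I)$, and mark the new quantities with a prime. The new instance lies in $\mathcal C$ and has the same $g^*$. With $B=\omega\Delta+\mu\Delta^2/2$, we have $p'\le(1-\lambda)p+\lambda B$ on the trust region. Thus $W'\le W+\lambda B$.

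By Lemma 1(c), $\omega d^T\bar s\ge u$. Hence

$$Q'(\bar s)+E(\|\bar s\|)\ge u+\tfrac12\lambda\mu\Delta^2,\qquad\ell'(\bar s)\ge u.$$

By Lemma 1(a) and (b),

$$Q'(\Delta d)+E(\Delta)\ge\omega\Delta-\tfrac12L\Delta^2,\qquad\ell'(\Delta d)\ge\omega\Delta.$$

Concavity and the identity $(1-t)\lambda\mu=tL$ give $\psi'((1-t)\bar s+t\Delta d)\ge u+t(\omega\Delta-u)$. Taking the infimum over the original instance yields

$$0\le\Gamma\bigl(u+t(\omega\Delta-u)\bigr)-\Gamma(u)\le2tLB/\mu.$$

So $\Gamma$ is locally Lipschitz on $(-\infty,\omega\Delta)$. □

**Lemma 6** *The values $W$ and $U$ of any instance in $\mathcal C$ can be approximated simultaneously, to any accuracy, by those of a rational instance in $\mathcal C$.*

*Proof* Rotate the coordinates so that $g^*=(-\omega,0,\dots,0)^T$. Write $g^*=\sum_j\lambda_jg_j$ as a convex combination and append the model $\sum_j\lambda_jq_j$. This changes neither $Q$ nor $\ell$.

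Keep the gradient of the appended model, and approximate the other gradients by rational vectors with first coordinate at most $-\omega$. This is possible by Lemma 1(a), and it preserves (A2). The symmetric matrices satisfying (A1) form a convex set with nonempty interior, so the Hessians can be approximated by rational matrices in that set. The resulting changes in $p$ and $\psi$ are uniformly small on the trust region. □

**Theorem 4** *Fix $0<u<\omega\Delta$ and $\eta>0$, and consider the rational instances of (P) in $\mathcal C$ with $W\ge u$.*

*(a) With a sufficiently small fixed tolerance, Algorithm 1 returns a step with $p(s)\ge\Gamma(u)-\eta$ on all of them.*

*(b) Unless P = NP, no polynomial algorithm returns a feasible step with $p(s)\ge\Gamma(u)+\eta$ on all of them.*

*Proof* (a) Restrict the models to the subspace $S$ of step 3. Assumption (A1) is inherited. Since $g^*\in S$, the convex hull of the projected gradients contains $g^*$, and each of its elements has inner product at most $-\omega$ with $d$. So (A2) is inherited too.

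The restricted instance has relaxation value at least $\psi(\bar s)\ge u-\varepsilon$. The output therefore has decrease at least $\Gamma(u-\varepsilon)-\varepsilon$, and Lemma 5 gives the claim.

(b) By Lemma 5, there is $u_1>u$ with $\Gamma(u_1)<\Gamma(u)+\eta$. Thus some $\mathcal I_0\in\mathcal C$ has $U(\mathcal I_0)>u$ and $W(\mathcal I_0)<\Gamma(u)+\eta$. By Lemma 6, we may take it rational. Fix a rational $w$ with $W(\mathcal I_0)<w<\Gamma(u)+\eta$.

Theorem 2 produces instances with $W\ge u$ for positive inputs and $W<w$ for negative inputs. Running the supposed algorithm for its time bound, and checking whether it returns a feasible step with $p(s)\ge w$, separates the two cases. □

For large radii, $\Gamma$ has a closed form.

**Theorem 5** *If $\sqrt{L\mu}\,\Delta\ge2\omega$, then for $0\le u\le\omega\Delta$,*

$$\Gamma(u)=\max\Bigl\{C,\ \max_{0\le\tau\le1}\bigl[\tau u-\tau^2E(u/\omega)\bigr]\Bigr\}. \tag{2}$$

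*Proof* Put $r=u/\omega$. If $\psi(\bar s)\ge u$, then $\|\bar s\|\ge r$ by Lemma 1(c). Lemmas 1(b) and 3(b) now show that $\Gamma(u)$ is at least the right-hand side of (2).

For the reverse inequality, let $y_1$ be as in Lemma 2. If $r\le y_1$, then $u\le\omega y_1\le D$, and Example 1 gives $\Gamma(u)\le C$.

If $r>y_1$, then $a=2E(r)/r^2$ lies in $[0,L]$. Consider the one-dimensional instance

$$q_1(t)=-\omega t+\tfrac a2t^2,\qquad q_2(t)=-\Bigl(\omega+\frac{(L-a)r}2\Bigr)t+\tfrac L2t^2.$$

It belongs to $\mathcal C$. Both models equal $E(r)-u$ at $t=r$, so $\psi(r)=u$.

Negative steps have negative decrease. For $\tau\in[0,1]$,

$$p(\tau r)\le-q_1(\tau r)=\tau u-\tau^2E(r).$$

For the remaining steps, note that

$$(L+a)r=(L-\mu)r+\frac{\mu\Delta^2}r\ge\max\Bigl\{Lr,\frac{\mu\Delta^2}r\Bigr\}\ge\sqrt{L\mu}\,\Delta\ge2\omega.$$

Thus $q_2'(t)\ge(L+a)r/2-\omega\ge0$ for $t\ge r$, and there $p(t)\le-q_2(r)=u-E(r)$. The optimal decrease of this instance is therefore at most the inner maximum in (2). □

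**Example 2** Let $\mu=L$, $\kappa\ge3$ and $u=0.9\,\omega\Delta$. Then $C=\omega^2/(2L)$, and the inner maximum in (2) is at most

$$\frac{u^2}{4E(u/\omega)}=\frac{81}{19}\,C<4.3\,C.$$

A step with decrease at least $1.8\,\kappa C$ is promised to exist. Nevertheless, unless P = NP, no polynomial algorithm can guarantee a decrease of $4.3\,C$, however large $\kappa$ is.

## 7 Conclusions

Under the curvature bounds $-\mu I\preceq H_j\preceq LI$ with $0<\mu\le L$, and assuming P ≠ NP, the approximation threshold of the subproblem of [7] at noncritical points is the ratio $R$ in (1). The subproblem becomes hard exactly when the radius exceeds $\omega/(L+\mu)$. Beyond that radius, it is NP-hard even to recognize that the Cauchy step is optimal. A convex relaxation and a search in one plane attain the threshold, up to an arbitrarily small error.

The lower bounds use an unbounded number of objectives, and gradients that are large compared with $\omega$. They concern the cost of a single subproblem and do not limit the global convergence of methods that require only a Cauchy decrease. A closed form for $\Gamma$ at intermediate radii remains to be found.
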